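# Exponential separations between Benders cut generation strategies for the hop-constrained survivable network design problem

Claude

*Autonomous unpublished manuscript*

The hop-constrained survivable network design problem asks for a cheapest subgraph that joins each of several node pairs by $K$ edge-disjoint paths of at most $L$ edges. Botton, Fortz, Gouveia and Poss solve it by Benders decomposition, and tune experimentally the depth $n$ down to which fractional points are separated in the branch-and-cut tree. We show that the tuning curve can be prescribed almost at will. We assume that separation returns a most violated extreme cut, with arbitrary tie-breaking, and that nodes are selected by best bound.

Given nonnegative integers $T_0,\dots,T_D$ in binary, we construct in polynomial time an instance with $L=3$, and $K$ depending on the data, on which depth $n$ takes between $T_n$ and $22(T_n+D+2)$ separation rounds, whichever fractional edges are branched on. The count for separation at integer points only can be prescribed as well. For any fixed $K\ge1$ and $L\ge3$, a similar result holds for the depths $1,\dots,D$ under most-fractional branching. Finally, for $L=3$ and growing $K$, we give instances of size polynomial in $N$ whose linear relaxation has an integer optimum, but on which every timing policy needs at least $2^N-1$ rounds. All instances have many commodities and large edge costs of polynomial bit length.

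*Key words:* survivable network; hop-constrained paths; Benders decomposition; branch-and-cut algorithm; lower bounds

## 1. Introduction

A network that must survive link failures while keeping delays short needs several short, disjoint routes for each demand. Botton et al. (2013) model this requirement with the layered graphs of Gouveia (1998) and project out the flow variables by the method of Benders (1962). Their main algorithmic question is when the resulting cuts should be generated. One may separate only integer solutions of the master problem, or also the fractional solutions at the root, or those at all nodes down to some depth $n$. Like Fortz and Poss (2009), they find that separating everywhere is slow. The best depth in their experiments is $n=5$.

Such experiments suggest a simple trade-off, in which deeper separation buys better bounds at the price of more subproblems. One might then hope for a guarantee. For instance, the tuning curve might be roughly unimodal, neighbouring depths might perform comparably, or some timing might be efficient whenever the linear relaxation is tight.

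Earlier worst-case results address other questions. The cutting plane method of Kelley (1960) can take exponentially many iterations on a convex program when the master solutions are chosen badly among ties (Nesterov, 2004, Section 3.3). Hijazi et al. (2014) give an exponential example for outer approximation. Basu et al. (2023) compare the sizes of branching proofs and cutting plane proofs. Shah et al. (2024) show that one additional cut can enlarge a strong branching tree exponentially, and Cheng and Basu (2026) prove exponential losses for score-based choices of cuts and branching variables. The placement of cuts in the tree is studied by Kazachkov et al. (2024) and Han and Kazachkov (2026). Their work is the closest to ours in subject, but it uses an abstract model in which the bound improvements are given as data. We know of no earlier result that prescribes the effect of the separation depth on actual instances.

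In this paper, we show that none of the three guarantees holds. We assume best-bound node selection and most violated extreme cuts, and allow ties to be broken in any way. We prove the following.

(i) For $L=3$, with $K$ part of the instance, the numbers of separation rounds for integer-only separation and for the depths $0,\dots,D$ can be prescribed independently, up to a constant factor and an additive $O(D)$. The choice of branching edges is arbitrary (Proposition 1).

(ii) For every fixed $K\ge1$ and $L\ge3$, the same holds for the depths $1,\dots,D$ under most-fractional branching (Proposition 2).

(iii) For $L=3$ and growing $K$, every timing policy can be exponentially slow on an instance with no integrality gap. For fixed $K\ge1$ and $L\ge3$, solving the root relaxation can take exponentially many rounds on such an instance, while the textbook algorithm takes at most $L+4$ (Proposition 3).

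Here "exponential" means about $2^N$ on instances of size polynomial in $N$. In (i) and (ii), the trees for all depths $n\geq 0$ covered have $O(D)$ nodes, so the effect is not one of tree growth.

The main tool is a simulation of weighted systems of inequalities by networks with three hops. It uses the known correspondences between order ideals and minimum cuts (Picard, 1976) and between order ideals and minimal vertex covers (Herzog and Hibi, 2005). The simulated systems contain binary counters, in the tradition of Klee and Minty (1972), built from the canonical cuts of Balas and Jeroslow (1972).

Section 2 describes the problem and the algorithms. Section 3 presents the simulation, and Section 4 applies it.

## 2. Problem description

### 2.1 Reformulation

An instance consists of a simple undirected graph $G=(V,E)$, positive integer edge costs $c$, a set of node pairs called commodities, and integers $K$ and $L$. An *$L$-path* of a commodity is a path with at most $L$ edges between its two terminals. We seek a cheapest edge set containing $K$ edge-disjoint $L$-paths of every commodity. For $Z\in[0,1]^E$ and $C\subseteq E$, let $Z(C)=\sum_{e\in C}Z_e$.

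With the normalization of Botton et al. (2013), a Benders cut reads $\sum_e\sigma_eZ_e\ge K$, where $\sigma\ge0$ gives weight at least one to every $L$-path of some commodity. The subproblem at $\overline Z$ minimizes $\sum_e\sigma_e\overline Z_e$ over the polyhedron of these vectors $\sigma$. We assume that it returns a vertex of this polyhedron.

All our instances have the following property.

**(A)** The $L$-paths of each commodity are exactly the directed paths between its terminals in an acyclic orientation of a subgraph of $G$.

Call an inclusionwise minimal edge set meeting all $L$-paths of a commodity a *cut* of that commodity. Under (A), the vertices $\sigma$ are the incidence vectors of the cuts (Fulkerson, 1971). The Benders reformulation is therefore

$$\min\{cZ:\ Z(C)\ge K\text{ for all cuts }C,\ \ Z\in\{0,1\}^E\}.\tag{1}$$

By Menger's theorem, every solution of (1) is a feasible design, so the additional integer feasibility test of Botton et al. never produces a constraint. The linear relaxation of (1) is the projection of the relaxation of their layered model.

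### 2.2 Algorithms

The *master* is (1) restricted to the cuts generated so far. It starts with no cuts, and cuts are never removed. A *round* at $\overline Z$ adds, for each commodity having a violated cut, one cut minimizing $\overline Z(C)$. Linear programs are solved to a vertex. All ties are broken arbitrarily.

- `cp` alternates between solving the integer master and performing a round, until a round adds nothing.
- `cp-i` first does this with the linear relaxation of the master, and then continues as `cp`.
- `bc-n`, for $n\ge0$, maintains one tree. It performs a round at the selected node if the node's solution is binary or its depth is at most $n$. If cuts are added, the node stays open. Otherwise, a fractional solution is branched on, and a binary one becomes the incumbent. `bc-all` is the case $n=|E|$.
- `bc-int` performs rounds at binary solutions only.

Botton et al. identify `bc-int` with `bc-0`. We distinguish them because `bc-0` separates fractional points at the root. More generally, a *timing policy* is any rule that decides, at each fractional node solution, whether to perform a round before branching.

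Branching sets one fractional edge to 0 or 1. Nodes are selected by *best bound*: we take an open node whose relaxation, with the current cuts, has least value. No general-purpose cuts are used.

Call a point *admissible* if it is a vertex of the master's relaxation and costs no more than the optimum of the integer master. The node polytopes are faces of the relaxation, and together they contain all binary solutions of the master. Hence every round of every algorithm above takes place at an admissible point. In particular, the first incumbent is optimal and ends the run, and the rounds of any run of `bc-int` form a run of `cp`.

## 3. Simulation by a network

### 3.1 Block programs

A *block program* has variables $x=(x_1,\dots,x_m)\in[0,1]^m$, to be minimized lexicographically, and a nonempty list of *blocks* $(w,\varphi,J)$. Here $w$ is a positive integer weight, $\varphi$ is an affine function with integer coefficients, and $J\subseteq\{1,\dots,m\}$. The block stands for the inequalities

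$$w\Big(\varphi(x)+\sum_{j\in J}|x_j-\varepsilon_j|\Big)\ge0,\qquad\varepsilon\in\{0,1\}^J.\tag{2}$$

They are linear, since $|x_j-\varepsilon_j|$ is $x_j$ or $1-x_j$. An inequality is *most violated* if its left-hand side is negative and least. We assume that the program has a binary solution. Weights and coefficients are counted in unary, and the construction below is polynomial in this size and in $K$ and $L$.

We first build a partially ordered set $\Pi$ with an affine label $h_\gamma$ on each element $\gamma$. Each block contributes three successive layers:

- one element labelled $w(\varphi+\sum_{j\in J}x_j)$;
- for each $j\in J$, an element labelled $w(1-2x_j)$;
- one element labelled $-w(\varphi+\sum_{j\in J}(1-x_j))$.

The blocks are stacked in order, and an element lies above exactly the elements of the earlier layers. The labels of each block sum to zero. An ideal (downward closed set) $\Gamma$ consists of some complete blocks, possibly followed by the first element of the next block and any subset of its second layer. Hence $h_\Gamma=\sum_{\gamma\in\Gamma}h_\gamma$ is zero or a left-hand side in (2), and every left-hand side occurs.

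Put $x_0=0$, and call $x_j$ and $1-x_j$, for $0\le j\le m$, *literals*. Each of the functions $\pm2$ and $\pm2x_j$ can be written as $(1-2\ell)+(1-2\ell')$ for two literals $\ell,\ell'$. So we can give each $\gamma$ an even number of indices $i$, each with a literal $\ell_i$, such that

$$\sum_{i:\,\gamma(i)=\gamma}(1-2\ell_i)=2h_\gamma,\tag{3}$$

where $\gamma(i)$ is the element that owns $i$. Let $2R$ be the total number of indices, and put $W=R+5$. Give each $\gamma$ a further $W$ indices with literal $x_0$ and $W$ with literal $1-x_0$. This padding preserves (3). There are now $2H$ indices, where $H=R+W|\Pi|\ge5$. Summing (3) over $\Pi$ gives

$$\sum_i\ell_i(x)=H\quad\text{for all }x.\tag{4}$$

### 3.2 The network

The construction has two versions. In **version A**, we set $L=3$ and $K=H$. In **version B**, the values $K\ge1$ and $L\ge3$ are given.

**Main part.** Take nodes $s$ and $t$, and nodes $u_i,v_i$ for each index $i$. Add the edge $su_i$ with literal $\ell_i$ and the edge $v_it$ with literal $1-\ell_i$. Add a *middle edge* $u_iv_{i'}$ whenever $\gamma(i')\preceq\gamma(i)$. In version B, also add the edge $st$. Orient all these edges from $s$ towards $t$.

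**Links.** A *link* is one of the edge sets in Table 1. Its last edge is its *output*, and the others are its *inputs*. Every edge of the table outside the main part has two new end nodes and an arbitrary orientation. The edges $e_{j1},\dots,e_{jH}$ have literal $x_j$, and so also occur as outputs in stage 6. Version B uses the whole table. Version A uses only stages 4 to 6, without $\bar f$ and without the edges $e_{jk}$.

Table 1: Links and witnesses.

| Stage | Links | Witness |
|---|---|---|
| 1 | $\{f,\bar f\}$ | $Z_f=0$ |
| 2 | $\{\bar f,f_k\}$, $1\le k\le H$ | $Z_f=1$ |
| 3 | $\{f_1,\dots,f_H,st\}$ | $Z_f=0$ |
| 4 | $\{\bar f,e_j,\bar e_j\}$, $0\le j\le m$ | $Z_f=1/H$, all $Z_{e_j}=0$ |
| 5 | $\{\bar f,e_j,e\}$, for each edge $e$ with literal $1-x_j$ | $Z_f=1/H$, all $Z_{e_j}=0$ |
| 6 | $\{\bar f,\bar e_j,e\}$, for each edge $e$ with literal $x_j$ | $Z_f=1/H$, all $Z_{\bar e_j}=0$ |
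| 7 | $\{e_{j1},\dots,e_{jH},g_j\}$, $1\le j\le m$, and $\{f_1,f_2,g_*\}$ | $Z_f=0$ |

We use two properties of the table. First, the output of a link occurs in no other link of the same or an earlier stage. Second, consider the points satisfying $Z(S)=1$ for all links $S$ before a given stage. One of them, the *witness* described in the table, simultaneously minimizes the total input of every link of that stage, and these minima are less than one. For stages 4 to 6 this holds because the equations of stages 1 to 3 imply $Z_{\bar f}\ge1-1/H$. In version A the conditions on $Z_f$ disappear, and the witnesses are binary.

For each link, add an origin adjacent to the tails of its edges and a destination adjacent to their heads. Call the new edges *connectors*. The graph built so far is the *core*.

**Commodities.** For $(o,d)=(s,t)$, and for the origin $o$ and destination $d$ of each link, attach to $o$ a new path with $L-3$ edges, called a *stem*. Let $o^*$ be its far end, so $o^*=o$ if $L=3$. Make $(o^*,d)$ a commodity. The one obtained from $(s,t)$ is the *main commodity*.

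Join $o^*$ to $d$ by $K$ *escape paths* and $K-1$ *filler paths*, each with $L$ edges and new interior nodes. There is one exception: in version A, the main commodity has no filler paths.

The middle edges, connectors, stem edges and filler edges are the *frame edges*. For each frame edge, create a *forcing commodity* with two new terminals, joined by $K$ internally disjoint paths with $L$ edges each. One of these paths contains the frame edge, neither as its first nor as its last edge. All other edges of these paths are new and are called *gadget edges*. All their nodes except the two ends of the frame edge are new.

**Lemma 1.** *The $L$-paths of a forcing commodity are its $K$ defining paths. Those of any other commodity are its escape and filler paths, and its stem followed by one of these paths:*

- *for a link, the three-edge path through one of the link's edges;*
- *for the main commodity, a path $s\,u_i\,v_{i'}\,t$ or, in version B, the edge $st$.*

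*In particular, (A) holds.*

*Proof.* A path of a forcing commodity that leaves its gadget uses $L-1$ edges of that gadget, so its one remaining edge is the frame edge. A path of any other commodity needs $2L-1>L$ edges to cross a gadget. After the gadgets are removed, an escape or filler path can only be used in full, which takes all $L$ edges. After these paths are removed too, the stems of other commodities are dead ends.

It remains to list the core paths with at most three edges from $o$ to $d$. Each link contains at most one edge of the main part. Thus its tails and heads are distinct, and the only edges between them are its own. For the same reason, no link origin is adjacent to both $s$ and some $v_i$, and no link destination is adjacent to both $t$ and some $u_i$. Link origins are not adjacent to link destinations, and $s$ and $t$ have no common neighbour. This leaves the paths in the statement. □

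A cut of a link commodity is *proper* if it consists of the link, $K-1$ filler edges and $K$ escape edges. By Lemma 1, every other cut of that commodity contains at least $K$ frame edges.

Call $Z\in[0,1]^E$ *regular* if its frame and gadget edges equal 1, its escape edges equal 0, $Z_{e_0}=0$, and $Z(S)=1$ for every link $S$. Solving the link equations shows that regular points are parametrized by $x\in[0,1]^m$ and a scale $\omega$. We have $Z_{e_j}=\omega x_j$ and $Z_{\bar e_j}=\omega(1-x_j)$, and an edge with literal $\ell$ has value $\omega\ell(x)$. In version A, $\omega=1$. In version B, $\omega\in[0,1/H]$ and

$$Z_f=Z_{f_k}=\omega,\quad Z_{\bar f}=1-\omega,\quad Z_{st}=1-H\omega,\quad Z_{g_j}=1-H\omega x_j,\quad Z_{g_*}=1-2\omega.\tag{5}$$

Let $Z^x$ be the regular point with parameter $x$ and the largest scale. In version B, let $Z^\circ$ be the point with $\omega=0$. It is the only binary regular point of that version, and it is a feasible design.

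**Lemma 2.** *Every cut $C$ is of one of two kinds:*

(a) *$Z(C)\ge K$ at all regular points;*

(b) *$C$ belongs to the main commodity, and at all regular points $Z(C)-K$ equals $2\omega$ times the left-hand side of one inequality (2).*

*Every inequality (2) arises as in (b). All cuts that are not of kind (a) have the same number of edges.*

*Proof.* The cuts of the forcing and link commodities are of kind (a). In version B, so is a main cut with a stem edge or a middle edge, since it contains $K$ frame edges.

Consider next, in version A, a main cut $C$ with a middle edge $u_iv_k$. Assign the edges $su_l$, $v_lt$ and $u_{l'}v_l$ to the element $\gamma(l)$. The padding gives each element $W$ edge-disjoint paths from $s$ to $t$ whose edges have value 1 and are assigned to it. So $C$ contains at least $W$ edges of value 1 assigned to each element.

By minimality, $su_i$ and $v_kt$ are not in $C$. For each of the $W$ padding indices $l$ of $\gamma(k)$ with $Z_{su_l}=1$, the cut therefore contains $su_l$ or $u_lv_k$. For each of the $W$ with $Z_{v_lt}=1$, it contains $u_iv_l$ or $v_lt$. These edges have value 1 and are assigned to $\gamma(k)$, and only $u_iv_k$ can be counted twice. Hence $Z(C)\ge W|\Pi|+W-1\ge H=K$, and $C$ is of kind (a).

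Finally, let $C$ be a main cut without stem or middle edges. For an ideal $\Gamma$, put
$$C_\Gamma=\{v_it:\gamma(i)\in\Gamma\}\cup\{su_i:\gamma(i)\notin\Gamma\}.$$
This set meets every path $s\,u_i\,v_{i'}\,t$. It is minimal with this property, since it has exactly one edge on each path $s\,u_i\,v_i\,t$. If $\Gamma$ is the ideal generated by $\{\gamma(i):su_i\notin C\}$, then $C\supseteq C_\Gamma$.

So the remaining cuts are exactly the sets $C_\Gamma$, completed by one edge of each escape and filler path and, in version B, by $st$. They have equal size. By (3) and (4), $Z(C_\Gamma)=\omega(H+2h_\Gamma(x))$. In both versions this gives $Z(C)-K=2\omega h_\Gamma(x)$. □

### 3.3 Costs

The cost combines the following linear functions, called *levels*, in decreasing order of priority:

1. the sum of the frame and gadget edges;
2. the sum of the escape edges of the link commodities;
3. for each stage in turn, the sum of $Z(S)$ over its links;
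4. $Z_{e_0}$ plus the sum of the escape edges of the main commodity;
5. $-Z_{\bar e_1},\dots,-Z_{\bar e_m}$ in turn;
6. in version B, $Z_f$.

Let $c^1,\dots,c^\nu$ be their coefficient vectors, and let $U$ bound their $\ell_1$-norms. The coordinates of a vertex of any master relaxation have a common denominator at most $\Delta=|E|!$. At two such vertices, the values of a level are therefore equal or differ by an amount between $\Delta^{-2}$ and $U$. Put

$$c=\sum_{k=1}^{\nu}M^{\nu-k}c^k,\qquad M=2U\Delta^2+1.$$

Then $c$ orders these vertices lexicographically by their levels, and $c$ has polynomial bit length. It is positive, because the first nonzero coefficient of every edge is positive.

The first rounds involve many ties, and the main commodity may receive useful cuts by chance. We now bound their number. A link is *known* once the master contains one of its proper cuts. The *set-up* consists of the first $L$ rounds and all further rounds until every link is known.

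**Lemma 3.** *Suppose that the rounds of the set-up take place at optimal vertices of the master's relaxation or, in version A, at admissible points. Then each of them adds a cut, and there are at most $L+7$ of them. Afterwards, the master forces all frame and gadget edges to 1.*

*Proof.* The levels of the current point $\overline Z$ are lexicographically at most those of any binary solution of the master. If $\overline Z$ is optimal for the relaxation, this also holds for fractional solutions.

A cut of a forcing commodity has exactly $K$ edges and forces them to 1. Set the unforced frame and gadget edges to 0 and all other edges to 1. This is a solution of the master, because the cuts of all other commodities contain $K$ escape edges. By the first level, $\overline Z$ vanishes on the unforced frame and gadget edges. Each of the first $L$ rounds therefore forces one new edge on every path of every forcing commodity. After round $L$, all these edges are forced.

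Now let $k$ be the earliest stage with an unknown link. Define $Z'$ as follows:

- the escape edges of the link commodities are 0;
- the edges of earlier stages and the inputs of stage $k$ take their witness values;
- the output of a link $S$ of stage $k$ makes $Z'(S)=1$ if $S$ is known, and is 0 otherwise;
- all other edges are 1.

Then $Z'$ satisfies all cuts of the master, and it is binary in version A.

Compare $\overline Z$ with $Z'$ level by level. The link escape edges vanish in $\overline Z$, so $\overline Z(S)\ge1$ for all known links. It follows that $\overline Z(S)=1$ in the stages before $k$. Hence $\overline Z(S)\ge Z'(S)$ for every link of stage $k$, where for unknown links we use the witness property. The level of stage $k$ forces equality throughout.

Thus every unknown link of stage $k$ has $\overline Z(S)<1$. Its commodity receives a violated cut, which must be proper. So each further round completes a stage, and there are at most seven stages. □

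Since each of these rounds adds a cut, `cp-i` and `bc-n` complete the set-up while solving the root relaxation. Lemma 3 therefore applies to them in both versions.

An inequality (2) is *known* once the master contains a corresponding cut of kind (b). If several inequalities of the program correspond to that cut, we regard them as one. Put
$$\rho=L+8.$$
Fewer than $\rho$ inequalities are known at the end of the set-up.

In version A, branching on an edge with value $x_j$ or $1-x_j$ *fixes* $x_j$ among the regular points. In version B, we say that $Z_{g_j}=0$ fixes $x_j=1$ and that $Z_{g_j}=1$ fixes $x_j=0$. By (5), the first constraint also forces $\omega=1/H$, while the second also allows $Z^\circ$.

**Lemma 4.** *After the set-up, the following hold.*

(a) *Every regular vertex of the master's relaxation is cheaper than every irregular one. The vertices $Z^x$ are ordered by cost as the vectors $x$ are ordered lexicographically. In version B, those with $x\ne\mathbf 1$ are cheaper than $Z^\circ$.*

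(b) *Consider a node obtained by fixing variables. Suppose that the known inequalities and the fixings have a solution, and let $x^*$ be the lexicographically least one. In version B, assume $x^*\neq\mathbf 1$. Then $Z^{x^*}$ is the unique optimum of the node.*

(c) *A round at $Z^x$ adds nothing if $x$ satisfies the program. Otherwise it adds exactly one cut, which corresponds to a most violated inequality.*

*Proof.* The first level is now constant, and the second is nonnegative. If the second is zero, all links satisfy $Z(S)\ge1$. Hence the regular points are exactly the lexicographic minimizers of the levels in items 1 to 4. On regular points, the levels in item 5 form the vector $-\omega(\mathbf 1-x)$. This proves (a).

By Lemma 2, a regular point with $\omega>0$ satisfies the master's cuts if and only if $x$ satisfies the known inequalities. The vector $\omega(\mathbf 1-x)$ is lexicographically largest exactly when $x=x^*$ and $\omega$ is largest. This proves (b). Part (c) follows from Lemma 2. □

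## 4. When to generate the cuts

### 4.1 A counter

A *counter* with bits $b_1,\dots,b_N$ and *gate* $\theta$ consists of the $N$ blocks

$$b_i-1+\theta+\sum_{j<i}|b_j-\varepsilon_j|\ge0,\qquad\varepsilon\in\{0,1\}^{i-1},\tag{6}$$

with weights strictly increasing in $i$. The gate is an affine function of earlier variables. If $\theta\ge1$, all inequalities (6) hold on the whole cube.

**Lemma 5.** *Let $\theta=0$. For any subset of (6), the lexicographically least solution in $[0,1]^N$ is binary. If we start from the empty subset and repeatedly add the inequality most violated by this solution, then exactly $2^N-1$ additions are made, and the final solution is $\mathbf 1$.*

*Proof.* The value $b_i=1$ satisfies all of block $i$, so the least solution can be found one coordinate at a time. Given binary $b_1,\dots,b_{i-1}$, only the inequality with $\varepsilon=(b_1,\dots,b_{i-1})$ restricts $b_i$. Thus $b_i=1$ if that inequality is present, and $b_i=0$ otherwise.

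A binary vector $b$ violates one inequality for each zero bit, with unweighted left-hand side $-1$. The most violated one belongs to the last zero bit $i$. It excludes the binary vectors beginning with $b_1,\dots,b_{i-1},0$, of which $b$ is the largest. By induction, the solutions run through all binary vectors in increasing order. □

### 4.2 The depth parameter

Let $D\ge1$, and let $T_{-1},T_0,\dots,T_D$ be nonnegative integers. Put $T_n=T_D$ for $n>D$. Let $N_k$ be the least nonnegative integer with $2^{N_k}-1\ge T_k$. Then $2^{N_k}-1\le2T_k$.

The program below makes the algorithm record its own depth parameter. The search first descends a path of fractional nodes and collects "flag" inequalities at each depth where it separates. It then returns to a node of depth one, where the flags collected decide which counters it must run.

The variables, in order, are:

- $y$, followed by $p_0,\dots,p_D$;
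- the flags $a_{k,r}$, for $0\le k\le D+1$ and $1\le r\le\rho$;
- $N_k$ bits for each counter $(k,r)$, for $-1\le k\le D$ and $1\le r\le\rho$.

We use the constants $p_{D+1}=0$ and $a_{-1,r}=1$. The *steering inequalities*, numbered $0,\dots,D+1$, are

$$y+2p_0-1\ge0,\qquad 2p_k-2p_{k-1}+1\ge0\quad(1\le k\le D+1).\tag{7}$$

The *flag inequalities* are

$$a_{0,r}-1\ge0,\qquad a_{k,r}-2p_{k-1}-2y+1\ge0\quad(1\le k\le D+1).\tag{8}$$

We call $k$ the *rank* of the flag $a_{k,r}$ and of its inequality. Counter $(k,r)$ has the nonnegative gate

$$\theta_{k,r}=(1-y)+\sum_{r'=1}^{\rho}(1-a_{k,r'})+a_{k+1,r}.\tag{9}$$

Each inequality in (7) and (8) is a block with $J=\emptyset$. Give the blocks the weights $1,2,3,\dots$ in the following order: the flag inequalities by nondecreasing rank, then the counters, then the steering inequalities. The point with $y=1$, $p=0$, all flags 1 and all bits 0 is a binary solution.

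We need three types of *states* of $(y,p)$:

- $I_\delta$, for $0\le\delta\le D+1$: $y=0$, $p_0=\dots=p_{\delta-1}=1$, and all other $p_k=0$;
- $F_\delta$, for $0\le\delta\le D$: as $I_\delta$, except that $p_\delta=1/2$;
- $B$: $y=1$ and $p=0$.

**Lemma 6.** *Complete a state by the lexicographically least flags and bits satisfying the known flag and counter inequalities. These flags and bits are binary, and the following hold.*

(a) *At $I_\delta$, steering inequality $\delta$ is the only violated steering inequality, and it is the unique most violated inequality.*

(b) *At $F_\delta$, the violated inequalities are exactly the unknown flag inequalities of rank at most $\delta$.*

(c) *At $B$, all steering inequalities hold, and a flag is 1 if and only if its inequality is known. If a counter inequality is violated, the most violated inequality belongs to a counter. Otherwise it is an unknown flag inequality of highest rank, if there is one.*

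*Proof.* At $I_\delta$ and $F_\delta$, the inequalities (8) read $a_{k,r}\ge1$ for $k\le\delta$, and are redundant for $k>\delta$. All gates are at least 1, so all bits are 0. At $B$, all inequalities (8) read $a_{k,r}\ge1$. The gates are then nonnegative integers, and the bits are binary by Lemma 5.

Substitution shows that $F_\delta$ and $B$ satisfy (7), and that $I_\delta$ violates only number $\delta$. In all three cases, every violated inequality has unweighted left-hand side $-1$. The order of the weights gives the remaining claims. □

**Lemma 7.** *Let $-1\le n\le D$. Suppose that all flag inequalities of rank at most $n$ are known, and that all other known flag or counter inequalities come from the set-up. Perform rounds at the completed state $B$ until one adds nothing. Then the number of counter inequalities added is between $T_n$ and $2\rho T_n$.*

*Proof.* Call a rank *complete* if all its $\rho$ inequalities are known, and regard rank $-1$ as complete. The set-up supplies fewer than $\rho$ inequalities, so the incomplete ranks are initially $n+1,\dots,D+1$. By Lemma 6(c), they are completed from the top down. Hence they always form an interval starting at $n+1$, until none is left.

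By (9), $\theta_{k,r}=0$ requires rank $k$ to be complete and rank $k+1$ to be incomplete. So only counters with $k=n$ are ever violated. Together they have $\rho(2^{N_n}-1)\le2\rho T_n$ inequalities.

For the lower bound, choose $r$ such that the set-up supplied neither the inequality of $a_{n+1,r}$ nor any inequality of counter $(n,r)$. Initially $\theta_{n,r}=0$. No flag inequality is added while this counter is violated, so its gate stays zero. Inequalities of other counters do not affect its bits. By Lemma 5, it receives $2^{N_n}-1\ge T_n$ inequalities. □

**Proposition 1.** *Given $T_{-1},\dots,T_D$ in binary, one can construct in polynomial time an instance with $L=3$, and $K$ depending on these numbers, with the following property in the model of Section 2.2. For each $n\ge0$, every run of `bc-n`, with any choice of branching edges, creates $O(D)$ nodes and performs*

$$\text{at least }T_n\text{ and at most }22\,(T_n+D+2)\text{ rounds.}$$

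*The bounds on the rounds also hold for `cp-i` with $n=0$, and for `cp` and `bc-int` with $n=-1$.*

*Proof.* Apply version A to the program above, and consider `bc-n` after the set-up. Let $P_\delta$ be the node of depth $\delta$ that fixes $p_0=\dots=p_{\delta-1}=1$, so $P_0$ is the root. By Lemmas 4 and 6, for $\delta\le D$ its optimum has state $I_\delta$ if steering inequality $\delta$ is unknown, and state $F_\delta$ otherwise.

At $I_\delta$ the solution is binary, and one round adds that steering inequality. At $F_\delta$ the solution is fractional. If $\delta\le n$, the rounds add all unknown flag inequalities of rank at most $\delta$, and nothing else. If $\delta>n$, there is no round at $F_\delta$.

The algorithm then branches. Every fractional edge has value $p_\delta$ or $1-p_\delta$, so one child is $P_{\delta+1}$ and the other fixes $p_\delta=0$. For $\delta\ge1$, the latter child has no regular point, by steering inequality $\delta$. For $\delta=0$, its optimum has state $B$. Since $y=1$ there, Lemma 4(a) shows that best-bound selection first follows the nodes $P_\delta$.

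After at most one round, at $I_{D+1}$, the node $P_{D+1}$ has no regular point either. The algorithm now selects the node with state $B$, and Lemma 7 applies with $\min(n,D)$. The solutions of this node are binary, and the last one is feasible, which ends the run. The lower bound and the node count follow.

For the upper bound, there are at most $\rho-1$ set-up rounds. The later rounds add at most $D+2$ steering inequalities, $\rho(D+2)$ flag inequalities and $2\rho T_n$ counter inequalities. At most $D+3$ rounds add nothing. The total is at most

$$2\rho T_n+(\rho+2)D+3\rho+4\ \le\ 2\rho\,(T_n+D+2),\tag{10}$$

and here $\rho=11$.

Now consider `cp` after the set-up. By Lemma 4(a), its solution is $Z^x$, where $x$ is the least binary solution of the known inequalities. If $\delta$ is the first unknown steering inequality, this solution has state $I_\delta$, and that inequality is added. Once all steering inequalities are known, no binary solution has $y=0$, and the state is $B$. Lemma 7 applies with $n=-1$.

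Algorithm `cp-i` first completes rank 0 at $F_0$ and then proceeds like `cp`, so Lemma 7 applies with $n=0$. The count (10) holds in both cases. Finally, the rounds of `bc-int` form a run of `cp`. □

The next result covers, in particular, all values of $K$ and $L$ in the experiments of Botton et al. *Most-fractional branching* chooses an edge whose value is closest to $1/2$.

**Proposition 2.** *Fix $K\ge1$ and $L\ge3$. Given $T_1,\dots,T_D$ in binary, one can construct in polynomial time an instance with these values of $K$ and $L$ and the following property in the model of Section 2.2. For each $n\ge1$, every run of `bc-n` with most-fractional branching creates $O(D)$ nodes and performs*

$$\text{at least }T_n\text{ and at most }2(L+8)(T_n+D+2)\text{ rounds.}$$

*Proof.* Put $T_{-1}=T_0=0$ and apply version B to the same program. At a point $Z^x$, the edge $g_j$ has value $1-x_j$. The edge $g_*$ is at distance $2/H<1/2$ from the nearest integer. All other edges are within $1/H$ of an integer.

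At $F_\delta$, the algorithm therefore branches on the edge $g_j$ of the variable $p_\delta$. If $x$ is binary, it branches on $g_*$. In that case the child $Z_{g_*}=0$ has no regular point, and the child $Z_{g_*}=1$ has none except possibly $Z^\circ$.

The run follows the nodes $P_\delta$ as in Proposition 1, with one difference. A solution with state $I_\delta$ is now fractional, so it is branched on without a round if $\delta>n$. Then $p_0=1$ has been fixed, which excludes $Z^\circ$. Neither child has a regular point, and the descent ends early. In every case, the descent completes the ranks up to $\min(n,D)$ and adds no other flag or counter inequality.

Next, the node with state $B$ is selected. Its depth is $1\le n$, so rounds are performed there and Lemma 7 applies. The algorithm then branches on $g_*$, finds $Z^\circ$, and stops after one more round. The count (10) is unchanged. □

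**Corollary 1.** *Fix $K\ge1$, $L\ge3$ and $n_0\ge1$, and use most-fractional branching in the model of Section 2.2. There are instances of size polynomial in $N$ on which depth $n_0$ takes $O(1)$ rounds, while every other depth $n\ge1$, including `bc-all`, takes at least $2^N$. There are also instances with these roles exchanged.*

*Proof.* Take $D=n_0+1$ and each $T_n\in\{0,2^N\}$ in Proposition 2. □

### 4.3 Instances without integrality gap

If the linear relaxation of (1) has an integer optimum, then at most $|E|$ cuts prove its optimality. We show that this does not make any timing efficient.

**Proposition 3.** *In the model of Section 2.2, there are two families of instances of size polynomial in $N$, in which the linear relaxation of (1) has a unique optimum, this optimum is binary, and the following hold.*

(a) *In the first family, $L=3$ and $K$ grows with $N$. Algorithms `cp` and `cp-i`, and branch-and-cut with any timing policy and any branching edges, all need at least $2^N-1$ rounds.*

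(b) *In the second family, $K\ge1$ and $L\ge3$ are any fixed values. Algorithms `cp-i` and `bc-n`, for all $n\ge0$, need at least $2^N-1$ rounds at the root, whereas `cp` needs at most $L+4$.*

*Proof.* Take the program consisting of $\rho$ counters on disjoint sets of $N$ bits, all with gate zero. By Lemma 5, its lexicographically least solution is $\mathbf 1$, so this is its only solution. At least one counter receives no inequality during the set-up.

For (a), use version A. The relaxation of (1) has the unique optimum $Z^{\mathbf 1}$. After the set-up, Lemmas 4 and 5 show that the master's relaxation always has a unique optimum, which is binary. This optimum is then the only admissible point, so every round takes place there, whatever the policy. The run cannot end before the untouched counter has received $2^N-1$ inequalities.

For (b), use version B without stage 7, which served only to direct the branching. The regular solutions of the relaxation of (1) have $x=\mathbf 1$ or $\omega=0$. By the last level, the unique optimum is $Z^\circ$. By Lemmas 4 and 5, the root rounds continue until the untouched counter has received $2^N-1$ inequalities.

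The witnesses of stages 1 to 3 are binary, so the proof of Lemma 3 applies to `cp` for these stages. After at most $L+3$ rounds their links are known. Comparison with $Z^\circ$ shows that the next solution satisfies their equations. Being binary, it has $Z_{\bar f}=Z_{st}=1$. Every later link contains $\bar f$, and the main commodity can use $st$ and its filler paths. The solution is therefore feasible, and `cp` stops. □

The heuristic of Botton et al. starts by solving the root relaxation, so the lower bound in (b) applies to it too. An initial upper bound does not reduce any of our lower bounds, because all rounds but the last take place at points strictly cheaper than the optimum.

The results also survive some changes in cut selection. Choosing among the most violated extreme cuts by the criterion of Magnanti and Wong (1981) is a form of tie-breaking. Moreover, wherever our proofs need a most violated cut, all violated cuts of that commodity have the same number of edges. Propositions 1 to 3 therefore remain true if separation maximizes the violation of a cut $C$ divided by any positive function of $|C|$. This includes the normalization $\sum_e\sigma_e\le1$ in the style of Fischetti et al. (2010).

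Our instances have many commodities and large costs, so they do not contradict the good performance observed on practical networks. We do not know whether similar bounds hold for $L=2$, for a single commodity, or for polynomially bounded costs.
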